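\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\reg}{\mathrm{reg}}

\title{Convex polynomial lifts and the Charnes--Cooper transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Charnes--Cooper transformation turns a fractional program with convex polynomial data into a convex program whose data are no longer polynomial.
This paper asks whether auxiliary variables can make them convex polynomials again.
Under the Slater condition, we show that they cannot, unless the denominator is constant or the objective is linear-fractional.
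The obstruction is a parity principle, and it has a converse: a convex body with nonsingular, positively curved boundary is the projection of a set defined by convex polynomials if and only if it contains all nonsingular real points of its algebraic boundary. Convex quadratics then suffice.
We also prove that the minimum values of convex polynomial programs with rational coefficients are exactly the real algebraic numbers with no smaller real conjugate.
\end{abstract}

\keywords{Fractional programs; Charnes--Cooper transformation; convex polynomials; extended formulations; convex quadratic constraints; algebraic boundary.}

\maketitle

\section{Introduction}\label{sect:1}

A fractional program asks for the smallest value of a ratio of two functions on a given set.
We consider
\begin{equation}\label{FP}
\inf_{x\in K}\frac{f(x)}{g(x)},\qquad K:=\{x\in\R^n\mid h_i(x)\le0,\ i=1,\ldots,m\},\tag{FP}
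\end{equation}
where $f,-g,h_1,\ldots,h_m$ are convex polynomials, and $f\ge0$ and $g>0$ on $K$.
Here and below, a \emph{convex polynomial} is convex on the whole space.

Two classical routes lead from~\eqref{FP} to convex optimization.
Dinkelbach's method~\cite{Dinkelbach} minimizes $f-rg$ over $K$ for a sequence of parameters $r\ge0$, so it solves many programs, each with convex polynomial data.
The Charnes--Cooper transformation (CCT)~\cite{CC,Schaible} substitutes $s=x/g(x)$ and $t=1/g(x)$.
It gives a single convex program, but the data become perspectives such as $tf(s/t)$.

Yang, Jiao, and Lee~\cite{YJL} recently studied the second route for~\eqref{FP}.
They compare the nonconvex problem with constraint $tg(s/t)=1$ to the convex problem with constraint $tg(s/t)\ge1$.
They approximate the latter by a hierarchy of semidefinite programs, which is exact at the first level for SOS-convex data.
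He, Liu, and Tawarmalani~\cite{HLT} use projective maps of the same kind to compute convex hulls of fractional terms.

Auxiliary variables often simplify the description of a convex set; see the survey~\cite{FGPST}.
Helton and Nie~\cite{HN} proved that semialgebraic convex bodies with nonsingular, positively curved boundary have semidefinite lifts.
Scheiderer proved that they have second-order cone lifts, even when the boundary is only Nash-smooth~\cite{Sch25}, and that every closed convex semialgebraic subset of the plane has one~\cite{Sch21}.
Conic lifts of convex bodies survive projective transformations~\cite{GPT}.

The present paper asks whether the advantages of the two routes can be combined.
\begin{quote}
\emph{If auxiliary variables are allowed, does a convex polynomial program lie between the two Charnes--Cooper problems of~\cite{YJL}?}
\end{quote}
To answer this, one must decide which sets are projections of sets defined by finitely many convex polynomials.
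We are not aware of earlier work on either question.
The theorem of Belousov and Klatte~\cite{BK} excludes sets with asymptotes, such as $\{z\ge1/x,\ x>0\}$, but it says nothing about their compact parts.

We find an obstruction that applies to every arc of this hyperbola, however short.
Over a boundary point, the active constraints determine the auxiliary variables uniquely, up to directions that do not matter.
These variables are therefore algebraic functions of \emph{odd} degree, so they also take real values over the other branch of the hyperbola.
This contradicts convexity.
The parity fact used here is classical.
Algebraic degrees have been used to measure the complexity of optimization problems~\cite{NR} and to bound the size of semidefinite lifts~\cite{FS}; here their parity excludes lifts of every size and degree.

\subsection*{Contributions}
We prove the following results.
\begin{enumerate}[\upshape (i)]
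\item A convex body with nonsingular, positively curved boundary has a convex polynomial lift if and only if it contains every nonsingular real point of its algebraic boundary. It then has a convex quadratic lift (Theorem~\ref{thm:body}).
For these bodies, this determines exactly when the lifts of~\cite{HN,Sch25} can be strengthened to convex quadratic ones.
\item Under the Slater condition, the answer to the question above is negative unless $g$ is constant or both $f$ and $g$ are affine.
In the latter case we give a necessary condition, which is also sufficient when $K$ is bounded and each constraint is quadratic or has positive definite Hessian on $K$ (Theorem~\ref{thm:cct}).
\item Dividing by the numerator can remove the obstruction.
If $K$ is bounded, the Slater condition holds, $f>0$ on $\R^n$, and $\nabla^2f\succ0$ on $K$, then the reciprocal transformation gives an exact convex quadratic program, without SOS-convexity (Theorem~\ref{thm:rec}).
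\item We characterize the optimal values of convex polynomial programs, and of problem~\eqref{FP}, for rational coefficients (Theorem~\ref{thm:rat}).
For instance, $\sqrt2$ is the minimum of a fractional program of this kind, but of no convex polynomial program with rational coefficients.
\end{enumerate}

Section~\ref{sect:2} fixes notation and recalls the tools.
Section~\ref{sect:3} proves the obstruction and its converse.
Section~\ref{sect:4} applies them to fractional programs, gives an example, and treats rational coefficients.
Section~\ref{sect:5} records what remains open.

\section{Preliminaries}\label{sect:2}

\subsection{Basic notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\partial B$ and $\operatorname{cl}B$ for the boundary and closure of a set $B$.
A \emph{convex body} is a compact convex set with nonempty interior.
For a differentiable function $p$, let
\[
D_p(x,a):=p(x)-p(a)-\nabla p(a)^T(x-a).
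\]

\begin{lemma}\label{lem:growth}
Let $\psi$ be a convex function on a convex set $B\subseteq\R^n$, and let $a\in B$.
Suppose that $\psi(a)=0$ and that $\psi(x)\ge c\|x-a\|^2$ for $x\in B$ near $a$, where $c>0$.
Then, for some $c'>0$,
\[
\psi(x)\ge c'(1+\|x\|)\min\{1,\|x-a\|^2\}\quad\text{for all }x\in B.
\]
\end{lemma}

\begin{proof}
If the hypothesis holds for $\|x-a\|\le\varepsilon$, then convexity along the segment $[a,x]$ gives $\psi(x)\ge c\varepsilon\|x-a\|$ for $\|x-a\|\ge\varepsilon$.
\end{proof}

\subsection{Convex polynomials}
We use two known properties of convex polynomials.

\begin{lemma}[\cite{BK}]\label{lem:BK}
A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum on that set.
\end{lemma}

\begin{lemma}\label{lem:const}
If a convex polynomial $p$ is constant on a segment with direction $v\ne0$, then $v^T\nabla p\equiv0$.
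\end{lemma}

\begin{proof}
Being a polynomial, $p$ is constant on the line $a+\R v$ that contains the segment.
For every $x$, we have $p(x+\tau v)\le\frac12p(2x-a)+\frac12p(a+2\tau v)$.
The left side is thus convex and bounded above in $\tau\in\R$, hence constant.
\end{proof}

\begin{definition}
A set $S\subseteq\R^n$ has a \emph{convex polynomial lift} if
\begin{equation}\label{lift}
S=\{x\in\R^n\mid\exists\,y\in\R^k:\ p_j(x,y)\le0,\ j=1,\ldots,l\}
\end{equation}
for some convex polynomials $p_1,\ldots,p_l$ on $\R^{n+k}$.
It has a \emph{convex quadratic lift} if the $p_j$ can be chosen of degree at most two.
\end{definition}

Both classes are stable under products, finite intersections, and affine images and preimages.
Their members are convex.
They are also closed, by Lemma~\ref{lem:BK} applied to $\|x-a\|^2$ with $a\in\operatorname{cl}S$.

\subsection{Real algebraic sets}
We use the Tarski--Seidenberg theorem and the following facts from~\cite[Chapters 2 and 3]{BCR}.
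A semialgebraic set has the same dimension as its Zariski closure, and semialgebraic bijections preserve dimension.
Let $X\subseteq\R^n$ be an irreducible algebraic set of dimension $e$.
Its nonsingular points form a nonempty Zariski open subset $X_\reg$, which is a manifold of dimension $e$.
A proper algebraic subset of $X$ has dimension less than $e$, so its complement is dense in $X_\reg$.

\begin{lemma}\label{lem:parity}
Let $X\subseteq\R^n$ and $V\subseteq X\times\R^k$ be irreducible algebraic sets of the same dimension, and suppose that the projection of $V$ is Zariski dense in $X$.
Then, outside a proper algebraic subset of $X$, the fibers of $V\to X$ are finite and their cardinalities have the same parity.
\end{lemma}

\begin{proof}
The function field $\R(V)$ is a finite extension of $\R(X)$.
By the primitive element theorem, there is a nonzero $q\in\R[X]$ with $\R[V][1/q]\cong\R[X][1/q][T]/(\chi)$, where $\chi$ is monic and has invertible discriminant.
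If $q(x)\ne0$, the fiber over $x$ corresponds to the real roots of $\chi(x,T)$.
The roots are simple, so the number of real ones is congruent to $\deg\chi$ modulo $2$.
\end{proof}

By a \emph{smooth variety} we mean a difference $U\subseteq\R^n$ of two algebraic sets with the following property.
Near each $a\in U$, the set $U$ is the common zero set of finitely many polynomials that vanish on $U$ and have independent gradients at $a$.
We call these polynomials \emph{local equations} at $a$.
The set $X_\reg$ is an example.
A \emph{regular function} on $U$ is a quotient of polynomials whose denominator has no zero on $U$.

\begin{lemma}\label{lem:pos}
A regular function that is positive on a smooth variety $U$ is a sum of squares of regular functions.
\end{lemma}

\begin{proof}
Write $U=X\setminus\{\delta=0\}$ and identify $U$ with the algebraic set $\{(x,z)\in X\times\R\mid z\delta(x)=1\}$.
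If $p/q>0$ on $U$, the Positivstellensatz~\cite[Corollary 4.4.3]{BCR} gives sums of squares $\sigma,\sigma'$ with $\sigma pq=1+\sigma'$ on $U$.
Then $\sigma>0$ on $U$, and $p/q=\sigma(1+\sigma')/(\sigma q)^2$.
\end{proof}

\section{Convex Polynomial Lifts}\label{sect:3}

Let $S$ be given by~\eqref{lift}.
For $a\in S$, let $I(a)$ be the set of indices $j$ such that $p_j(a,\cdot)$ vanishes on the whole fiber $\{y\mid p_i(a,y)\le0,\ i=1,\ldots,l\}$.
For an index set $I$, define the linear space
\[
N_I:=\{v\in\R^k\mid v^T\nabla_yp_j\equiv0\text{ for all }j\in I\}.
\]

\begin{lemma}\label{lem:active}
Let $a\in S$ and $I=I(a)$.
\begin{enumerate}[\upshape (i)]
\item There is exactly one $y\in N_I^\perp$ with $p_j(a,y)=0$ for all $j\in I$.
\item Let $w$ be an affine function with $w\ge0$ on $S$ and $w(a)=0$.
If $p_j(x,y)\le0$ for all $j\in I$, then $w(x)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
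By averaging points of the fiber over $a$, we find a point $b$ in it with $p_j(a,b)<0$ for all $j\notin I$.
Suppose that $p_j(x,y)\le0$ for all $j\in I$.
Then $(1-\tau)(a,b)+\tau(x,y)$ satisfies all $l$ constraints for small $\tau\ge0$.
Evaluating $w$ gives (ii).

If $x=a$, this short segment lies in the fiber, so each $p_j$ with $j\in I$ vanishes on it.
Lemma~\ref{lem:const} gives $y-b\in N_I$.
Conversely, these $p_j(a,\cdot)$ vanish on $b+N_I$.
Their common zero set is therefore $b+N_I$, which proves (i).
\end{proof}

The next theorem is the obstruction.
It says that a hyperplane supporting $S$ at a generic point of an algebraic set must support all nonsingular points of that set, including those outside $S$.

\begin{theorem}\label{thm:parity}
Let $S\subseteq\R^n$ have a convex polynomial lift, and let $X\subseteq\R^n$ be an irreducible algebraic set.
There is a proper algebraic subset $X'$ of $X$ with the following property.
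Every affine function that is nonnegative on $S$ and vanishes at a point of $S\cap(X\setminus X')$ is nonnegative on $X_\reg$.
\end{theorem}

\begin{proof}
Let $e:=\dim X$.
The finitely many semialgebraic sets $M_I:=\{a\in S\cap X\mid I(a)=I\}$ cover $S\cap X$.
Let $X'$ be the Zariski closure of the union of those with dimension less than $e$.
Let $w$ be as in the statement.
Then $w$ vanishes at a point of some $M_I$ of dimension $e$.

For $a\in M_I$, let $y(a)$ be the point given by Lemma~\ref{lem:active}(i).
The graph of this map is semialgebraic of dimension $e$.
Let $V$ be an irreducible component of dimension $e$ of its Zariski closure.
Then
\begin{equation}\label{V}
V\subseteq\{(x,y)\in X\times N_I^\perp\mid p_j(x,y)=0,\ j\in I\}.
\end{equation}
The graph meets $V$ in a set of dimension $e$.
Hence $(a,y(a))\in V$ for all $a$ in a subset of $M_I$ of dimension $e$, and this subset is Zariski dense in $X$.
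For such $a$, Lemma~\ref{lem:active}(i) and~\eqref{V} show that the fiber of $V$ over $a$ has exactly one point.

By Lemma~\ref{lem:parity}, the fiber of $V$ over $x$ has odd cardinality for all $x\in X$ outside a proper algebraic subset.
In particular, it is nonempty, and Lemma~\ref{lem:active}(ii) gives $w(x)\ge0$.
These points $x$ are dense in $X_\reg$.
\end{proof}

\begin{corollary}\label{cor:param}
Let $\mathcal M\subseteq\R^n$ be a connected real analytic submanifold.
Let $u=(q_1,\ldots,q_N)/q$ be a rational map with $q\not\equiv0$ on $\mathcal M$, and put $U:=\mathcal M\cap\{q\ne0\}$.
If $S\subseteq\R^N$ has a convex polynomial lift, then the following holds for all $a$ in a dense open subset of $U$.
Whenever $u(a)\in S$ and an affine function $w$ is nonnegative on $S$ and vanishes at $u(a)$, we have $w\circ u\ge0$ on $U$.
\end{corollary}

\begin{proof}
Let $X$ be the Zariski closure of $u(U)$.
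If a polynomial $F$ does not vanish on $X$, then $q^{\deg F}(F\circ u)$ is a nonzero analytic function on $\mathcal M$, so it is nonzero on a dense open set.
Hence $X$ is irreducible, and both $u^{-1}(X\setminus X')$ and $u^{-1}(X_\reg)$ are dense and open in $U$.
Now apply Theorem~\ref{thm:parity} and continuity.
\end{proof}

We turn to the construction of lifts.
The next lemma is a variant of known results on sums of squares in local rings~\cite{Sch01}.

\begin{lemma}\label{lem:sos}
Let $\varphi$ be a regular function on a smooth variety $U$, and let $a\in U$.
Suppose that $\varphi(a)=0$ and $\varphi(x)\ge c\min\{1,\|x-a\|^2\}$ on $U$, where $c>0$.
Then $\varphi$ is a sum of squares of regular functions.
\end{lemma}

\begin{proof}
Write $\varphi=p/q^2$ and $\xi:=x-a$, and let $F_j$ be local equations at $a$.
For suitable multipliers $\mu_j$, the polynomial $p-\sum_j\mu_jF_j$ has zero gradient at $a$.
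By quadratic growth, its Hessian is positive definite on the tangent space of $U$.
Adding a large multiple of $\sum_jF_j^2$ makes the Hessian positive definite on $\R^n$.
Taylor's formula then gives $\varphi=\xi^TC\xi$ on $U$, where $C$ is a symmetric matrix of regular functions with $C(a)\succ0$.

Put $\beta:=1+\operatorname{tr}C^2$, which exceeds the operator norm of $C$.
We have $C\succ0$ in a ball about $a$, and $\|\xi\|^2\varphi$ is bounded away from zero outside that ball.
Thus $C':=C+M\beta\|\xi\|^2\varphi I$ is positive definite on $U$ for large $M$, and
\[
\varphi=\frac{\xi^TC'\xi}{1+M\beta\|\xi\|^4}.
\]
The leading principal minors of $C'$ are positive.
Completing squares therefore writes $\varphi$ as a combination of squares of regular functions with positive regular coefficients.
Lemma~\ref{lem:pos} applies to the coefficients.
\end{proof}

The proof of the next proposition borrows three ideas.
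Kim and Kojima~\cite{KK} replace a semidefinite constraint by finitely many convex quadratic ones.
Scheiderer~\cite{Sch25} uses squares of sums and differences of coordinates to absorb small errors.
The perturbation of multipliers is in the spirit of~\cite{CAPT}.

\begin{proposition}\label{prop:lift}
Let $U\subseteq\R^n$ be a smooth variety, $u:U\to\R^N$ a regular map, and $\mathcal W$ a compact set of affine functions on $\R^N$.
Suppose that for each $w\in\mathcal W$ there are $a\in U$ and $c>0$ such that $w(u(a))=0$ and
\begin{equation}\label{growth}
w(u(x))\ge c(1+\|u(x)\|)\min\{1,\|x-a\|^2\}\quad\text{for all }x\in U.
\end{equation}
Then there is a set $Q\supseteq u(U)$ with a convex quadratic lift on which every $w\in\mathcal W$ is nonnegative.
\end{proposition}

\begin{proof}
Since $\mathcal W$ is compact and we may take finite intersections, it suffices to treat the members $w$ near a fixed $w_0\in\mathcal W$.
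Put $\varphi:=w_0\circ u$, and let $a_0$ be its zero.
Evaluating~\eqref{growth} for $w_0$ at the zero $a$ of $w\circ u$ shows that $a\to a_0$ as $w\to w_0$.

\smallskip\noindent
\emph{Step 1.} We construct a regular map $Y:U\to\R^l$ with the following properties.
\begin{enumerate}[\upshape (a)]
\item $\varphi=\|Y\|^2$. In particular, $Y(a_0)=0$.
\item $u=\hat u\circ Y$ for a polynomial map $\hat u$ of degree at most two.
\item $Y$ is an immersion at $a_0$, and every linear form that annihilates the image of $dY(a_0)$ is the linear part of a polynomial of degree at most two vanishing on $Y(U)$.
\end{enumerate}
Put $\xi:=x-a_0$ and
\[
\eta_0:=\frac{\|\xi\|^2}{1+\|\xi\|^2},\qquad \eta_i:=\frac{\xi_i}{1+\|\xi\|^2},\quad i=1,\ldots,n.
\]
Then $\xi_i=\eta_i/(1-\eta_0)$ and $\eta_0=\sum_{i=0}^n\eta_i^2$.
The latter identity can be written as $(1-\eta_0)^2+\eta_0^2+2\sum_{i=1}^n\eta_i^2=1$.
Raising it to the power $k$ gives $1=\sum_\nu\omega_\nu^2$, where the $\omega_\nu$ span the polynomials of degree at most $k$ in $\eta$.
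The integer $k\ge2$ is chosen below.

By~\eqref{growth} and continuity at $a_0$, the function $1+\|u\|$ is at most a constant times $1+\varphi$.
For large $M$, Lemma~\ref{lem:pos} therefore gives
\begin{equation}\label{uj}
M(1+\varphi)+u_j=\sum_i r_{ji}^2,\quad j=1,\ldots,N,
\end{equation}
with regular functions $r_{ji}$.
The square of each function $r_{ji}-r_{ji}(a_0)$ and of each $\eta_i$ is at most a constant times $\varphi$.
Near $a_0$ this follows from quadratic growth.
Elsewhere it holds because $\varphi$ is bounded away from zero and $r_{ji}^2$ is at most a constant times $1+\varphi$.
Subtract a small multiple of these squares from $\varphi$, leaving at least $\varphi/2$, and apply Lemma~\ref{lem:sos} to the remainder.
This gives $\varphi=\sum_\mu\rho_\mu^2$, where the $\rho_\mu$ are regular, vanish at $a_0$, and span a space containing all $\eta_i$ and all $r_{ji}-r_{ji}(a_0)$.

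Let the components of $Y$ be the products $\rho_\mu\omega_\nu$, and let $L$ be their span.
Then (a) holds, and (b) follows from~\eqref{uj}.
The map $Y$ is an immersion at $a_0$, because $\eta_i\in L$ and $d\eta_i=dx_i$ at $a_0$ for $i\ge1$.
Let $L^2$ be the span of all products of two elements of $L$, and write $\equiv$ for congruence modulo $L^2$.
To finish (c), we show that $\psi\equiv0$ whenever $\psi\in L$ has zero differential along $U$ at $a_0$.

We have $\rho_\mu\eta^\alpha\equiv0$ for $1\le|\alpha|\le k$.
Consequently $\eta^\alpha\equiv0$ for $2\le|\alpha|\le k$, and $\eta_0\equiv0$.
Substituting $\xi_i=\eta_i/(1-\eta_0)$, write $\rho_\mu=P_\mu(\eta)/R_\mu(\eta)$ with polynomials satisfying $P_\mu(0)=0$ and $R_\mu(0)=1$.
Choose $k$ at least as large as their degrees and the degrees of local equations $F_j$ at $a_0$.
Then $\rho_\mu\equiv\rho_\mu R_\mu(\eta)=P_\mu(\eta)$.
It follows that $\psi\equiv\sum_{i=1}^nc_i\eta_i$ for some real numbers $c_i$.
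Elements of $L^2$ have zero differential at $a_0$, so $(c_1,\ldots,c_n)$ is a linear combination of the $\nabla F_j(a_0)$.
Finally, on $U$,
\[
0=(1-\eta_0)^{\deg F_j}F_j(x)\equiv\sum_{i=1}^n\partial_iF_j(a_0)\,\eta_i.
\]
Hence $\psi\equiv0$.

\smallskip\noindent
\emph{Step 2.} By (c), there are polynomials $G_j$ of degree at most two that vanish on $Y(U)$ and whose gradients at $0$ form a basis of the annihilator of the image of $dY(a_0)$.
By continuity and a dimension count, the $\nabla G_j(Y(a))$ form a basis of the annihilator of the image of $dY(a)$ for $a$ near $a_0$.

Put $q_w(y):=\|y\|^2+(w-w_0)(\hat u(y))$, so that $w\circ u=q_w\circ Y$.
This function is minimized at its zero $a$, so
\[
\nabla q_w(Y(a))=\sum_j\mu_j\nabla G_j(Y(a))
\]
for some real numbers $\mu_j$.
As $w\to w_0$, the left side tends to zero, and hence so do the $\mu_j$.
The polynomial $q_w-\sum_j\mu_jG_j$ has degree at most two and vanishes together with its gradient at $Y(a)$.
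It thus equals $(y-Y(a))^TA_w(y-Y(a))$, where $A_w\to I$.

Let $\mathcal E$ be the finite set of vectors $e_i$ and $e_i\pm e_j$, where $e_1,\ldots,e_l$ is the standard basis.
For $w$ near $w_0$, the matrix $A_w$ is diagonally dominant, so it is a nonnegative combination of the matrices $vv^T$ with $v\in\mathcal E$.
Therefore
\begin{equation}\label{cert}
w\circ u=\sum_{v\in\mathcal E}\theta_v\bigl(v^TY-v^TY(a)\bigr)^2,\qquad\theta_v\ge0.
\end{equation}

\smallskip\noindent
\emph{Step 3.} Let $\mathcal V$ be the finite-dimensional space of functions on $U$ that are polynomials of degree at most two in $Y$.
Let $Q$ consist of the points $\Lambda(u):=(\Lambda(u_1),\ldots,\Lambda(u_N))$, where $\Lambda$ is a linear functional on $\mathcal V$ with
\[
\Lambda(1)=1,\qquad\Lambda(v^TY)^2\le\Lambda\bigl((v^TY)^2\bigr)\quad\text{for all }v\in\mathcal E.
\]
These are convex quadratic constraints on $\Lambda$.
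Point evaluations satisfy them, so $u(U)\subseteq Q$.
For $w$ near $w_0$, identity~\eqref{cert} gives
\[
w(\Lambda(u))=\Lambda(w\circ u)\ge\sum_{v\in\mathcal E}\theta_v\bigl(\Lambda(v^TY)-v^TY(a)\bigr)^2\ge0.\qedhere
\]
\end{proof}

We can now show that Theorem~\ref{thm:parity} is the only obstruction for nonsingular, positively curved bodies.

\begin{theorem}\label{thm:body}
Let $n\ge2$, and let $S\subseteq\R^n$ be a convex body with $\partial S\subseteq X_\reg$ for an irreducible algebraic hypersurface $X$.
Suppose that all principal curvatures of $\partial S$ are positive.
Then the following statements are equivalent.
\begin{enumerate}[\upshape (i)]
\item $S$ has a convex polynomial lift.
\item $S$ has a convex quadratic lift.
\item $X_\reg\subseteq S$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $a\in\partial S$, let $w_a(x):=\nu(a)^T(a-x)$, where $\nu(a)$ is the outer unit normal.
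These functions form a compact set, and $S=\{x\mid w_a(x)\ge0\text{ for all }a\in\partial S\}$.

Suppose (i) holds.
Theorem~\ref{thm:parity} gives $w_a\ge0$ on $X_\reg$ for a dense set of $a\in\partial S$, hence for all $a\in\partial S$.
This is (iii).

Suppose (iii) holds.
By positive curvature, $w_a(x)\ge c\|x-a\|^2$ for $x\in S$ near $a$.
Lemma~\ref{lem:growth} gives~\eqref{growth} with $U=X_\reg$ and $u(x)=x$.
The set $Q$ of Proposition~\ref{prop:lift} is convex, contains $\partial S$, and is contained in $S$.
Thus $Q=S$, which proves (ii).
Clearly (ii) implies (i).
\end{proof}

\begin{remark}
Condition (iii) says that $\partial S$ is the outermost sheet of $X$.
The boundary of a spectrahedron is the innermost sheet: a generic line through its interior meets $X$ in $\deg X$ distinct real points, none of them in the interior~\cite{HV}.
Hence ellipsoids are the only spectrahedra among the bodies of Theorem~\ref{thm:body} that have convex polynomial lifts.
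All bodies of that theorem have second-order cone lifts~\cite{Sch25}.
\end{remark}

For ratios of polynomials, the criterion takes the following form.

\begin{corollary}\label{cor:ratio}
Let $\varphi=p/q$ be a rational function and $U:=\{q\ne0\}$.
Let $\Omega\subseteq U$ be an open convex set on which $\nabla^2\varphi\succ0$.
Then the epigraph of $\varphi$ over every polytope in $\Omega$ has a convex polynomial lift if and only if
\begin{equation}\label{tangent}
D_\varphi(x,a)\ge0\quad\text{for all }a\in\Omega\text{ and all }x\in U.
\end{equation}
In that case these epigraphs have convex quadratic lifts.
\end{corollary}

\begin{proof}
Put $u(x):=(x,\varphi(x))$ and $w_a(x,z):=z-\varphi(a)-\nabla\varphi(a)^T(x-a)$.
If the lifts exist, Corollary~\ref{cor:param} with $\mathcal M=\R^n$ gives~\eqref{tangent} for a dense set of $a\in\Omega$, hence for all $a\in\Omega$.

Conversely, assume~\eqref{tangent}.
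The convex set $B:=\{w_a\ge0\text{ for all }a\in\Omega\}$ contains $u(U)$ and agrees with the epigraph over $\Omega$.
On $B$, the function $w_a$ grows at least quadratically near $u(a)$, so Lemma~\ref{lem:growth} gives~\eqref{growth}.
For a polytope $\Pi\subseteq\Omega$, apply Proposition~\ref{prop:lift} to $\{w_a\mid a\in\Pi\}$.
The epigraph over $\Pi$ is $\{(x,z)\mid x\in\Pi,\ (x,z')\in Q\text{ for some }z'\le z\}$.
\end{proof}

\section{Polynomial Reformulations of Fractional Programs via the CCT}\label{sect:4}

We return to problem~\eqref{FP}, with convex polynomials $f,-g,h_1,\ldots,h_m$.
We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] There is a Slater point $\hat x$, that is, $h_i(\hat x)<0$ for all $i$.
\item[\textbf{(A2)}] $f\ge0$ and $g>0$ on $K$.
\item[\textbf{(A3)}] $K$ is bounded.
\end{itemize}
The two Charnes--Cooper problems of~\cite{YJL} minimize $z$ over the sets
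\begin{align*}
\Gamma&:=\{(s,t,z)\mid t>0,\ s/t\in K,\ tg(s/t)=1,\ z=tf(s/t)\},\\
E&:=\{(s,t,z)\mid t>0,\ s/t\in K,\ tg(s/t)\ge1,\ z\ge tf(s/t)\}.
\end{align*}
Here $\Gamma=u(K)$, where $u(x):=(x,1,f(x))/g(x)$.
Under \textbf{(A2)}, both problems have the optimal value of~\eqref{FP}.
The same is then true for every set between $\Gamma$ and $\operatorname{cl}E$.

\begin{definition}
A \emph{polynomial CCT reformulation} of~\eqref{FP} is a set $Q$ that has a convex polynomial lift and satisfies $\Gamma\subseteq Q\subseteq\operatorname{cl}E$.
\end{definition}

If $g$ is constant, then $E\cap\{t=1/g\}$ is such a set.
Since $\Gamma$ and $E$ do not depend on the description of $K$, we may assume that no constraint is redundant.
Put $B_i:=\{h_i\le0\}$, and call $h_i$ \emph{curved} if $B_i$ is not a polyhedron.

\begin{theorem}\label{thm:cct}
Assume {\bf (A1)} and {\bf (A2)}.
Suppose that $g$ is not constant and that no constraint is redundant.
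If~\eqref{FP} has a polynomial CCT reformulation, then
\begin{enumerate}[\upshape (i)]
\item $f$ and $g$ are affine, and
\item $g\ge0$ on $B_i$ for every curved constraint $h_i$.
\end{enumerate}
Conversely, suppose that {\rm (i)}, {\rm (ii)}, and {\bf (A3)} hold, and that every curved $h_i$ is quadratic or has positive definite Hessian on $K$.
Then $\Gamma$ itself has a convex quadratic lift.
\end{theorem}

\begin{proof}
Let $Q$ be a polynomial CCT reformulation.
For $a\in K$, the affine functions
\[
z-tf(a)-\nabla f(a)^T(s-ta)\quad\text{and}\quad tg(a)+\nabla g(a)^T(s-ta)-1
\]
are nonnegative on $E$, hence on $Q$, and they vanish at $u(a)\in Q$.
Their compositions with $u$ are $D_f(\cdot,a)/g$ and $D_{-g}(\cdot,a)/g$.
Since $K$ has interior points, Corollary~\ref{cor:param} with $\mathcal M=\R^n$ gives $a\in K$ such that both quotients are nonnegative wherever $g\ne0$.
The nonconstant concave function $g$ is negative on a nonempty open set.
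The nonnegative polynomials $D_f(\cdot,a)$ and $D_{-g}(\cdot,a)$ must vanish there, so they vanish identically.
This proves (i).

Let $h_i$ be curved.
By \textbf{(A1)}, the gradient of $h_i$ has no zero on $\partial B_i=\{h_i=0\}$, so $\partial B_i$ is an analytic hypersurface.
It is connected, because $B_i$ is not a slab between parallel hyperplanes.
Also $B_i=\operatorname{conv}\partial B_i$, because $B_i$ is neither a half-space nor $\R^n$~\cite[Theorem 18.4]{Rock}.
Some point violates only the $i$th constraint, and the segment joining it to $\hat x$ crosses $\partial B_i$ at a point where all other constraints are strict.
Thus $K$ contains a nonempty open subset of $\partial B_i$.

For $a\in K\cap\partial B_i$, the function $w_{i,a}(s,t,z):=\nabla h_i(a)^T(ta-s)$ is nonnegative on $E$, and
\begin{equation}\label{wia}
w_{i,a}(u(x))=\frac{\nabla h_i(a)^T(a-x)}{g(x)}.
\end{equation}
Corollary~\ref{cor:param} with $\mathcal M=\partial B_i$ gives such a point $a$ for which~\eqref{wia} is nonnegative on $U_i:=\partial B_i\cap\{g\ne0\}$.
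The numerator is nonnegative on $\partial B_i$, and it does not vanish identically there, since $B_i=\operatorname{conv}\partial B_i$ has interior points.
By analyticity, it is positive on a dense subset.
Hence $g\ge0$ on $\partial B_i$ and on its convex hull, which proves (ii).

For the converse, put $\delta:=\min_K(1/g)>0$ and
\[
H:=\{(s,t,z)\mid t\ge\delta,\ tg(s/t)=1,\ z=tf(s/t)\}.
\]
By (i), $H$ is a polyhedron.
If $x\notin K$, the segment from $\hat x$ to $x$ leaves $K$ at a point $a$ of some $\partial B_i$, and then $\nabla h_i(a)^T(a-x)<0$.
Thus $\Gamma$ is the subset of $H$ on which all $w_{i,a}$ are nonnegative.
It suffices to find, for each $i$, a set $Q_i\supseteq\Gamma$ with a convex quadratic lift such that $w_{i,a}\ge0$ on $Q_i\cap H$ for all $a\in K\cap\partial B_i$.

If $B_i$ is a polyhedron, homogenize its linear inequalities.

If $h_i$ is curved and quadratic, then (ii) and Lagrange duality give $\lambda\ge0$ with $g+\lambda h_i\ge0$ on $\R^n$.
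Here $\lambda>0$, since $g$ is affine and not constant.
The quadratic form $q(s,t):=t^2(g+\lambda h_i)(s/t)$ is positive semidefinite.
On $H$, the inequality $h_i(s/t)\le0$ is equivalent to $q(s,t)\le t$, and we let the latter define $Q_i$.

Finally, let $h_i$ be curved with $\nabla^2h_i\succ0$ on $K$.
On $B_i$, the numerator of~\eqref{wia} is at least $D_{h_i}(x,a)$, so Lemma~\ref{lem:growth} applies to it.
On the smooth variety $U_i$, we have $g>0$, and $1+\|u(x)\|$ is at most a constant times $(1+\|x\|)/g(x)$.
Hence~\eqref{growth} holds, and Proposition~\ref{prop:lift} gives $Q_i\supseteq u(U_i)$ on which the $w_{i,a}$ are nonnegative.
Since $f$ and $g$ are affine, $u$ maps $\operatorname{conv}U_i$ into $\operatorname{conv}u(U_i)$.
The set $U_i$ is dense in $\partial B_i$, so $\operatorname{conv}U_i$ is dense in $B_i$.
As $Q_i$ is closed and convex, it contains $u(K)=\Gamma$.
\end{proof}

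The proof of (i) uses only points where $g<0$, all of which are infeasible.
This suggests dividing by the numerator when that has no sign change, that is, applying the CCT to the maximization of $g/f$.
For a single instance with real coefficients, the existence of a reformulation would be vacuous, since the solution could be built into it.
We therefore construct one feasible set that serves a whole family of denominators.

\begin{theorem}\label{thm:rec}
Assume {\bf (A1)--(A3)}, and suppose that $f>0$ on $\R^n$ and $\nabla^2f\succ0$ on $K$.
Let $\mathcal B\subseteq\R^n\times\R$ be a compact set such that $g(x)+b^Tx+b_0>0$ on $K$ for all $(b,b_0)\in\mathcal B$.
Then there is a set $Q\subseteq\R^{n+2}$ with a convex quadratic lift such that, for all $(b,b_0)\in\mathcal B$,
\[
\max_{(s,t,z)\in Q}\,(z+b^Ts+b_0t)=\left(\min_{x\in K}\frac{f(x)}{g(x)+b^Tx+b_0}\right)^{-1}.
\]
Every maximizer satisfies $t>0$, and $s/t$ solves the fractional program on the right.
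\end{theorem}

\begin{proof}
Given $(b,b_0)$, let $r>0$ be the minimum on the right, attained at $a\in K$.
By \textbf{(A1)}, there are $\lambda_i\ge0$ such that
\[
\Phi:=f-r(g+b^Tx+b_0)+\sum_i\lambda_ih_i
\]
is nonnegative on $\R^n$ and vanishes at $a$.
Evaluating the ratio and $\Phi$ at $\hat x$ shows that $r+\sum_i\lambda_i<M$ for a constant $M$ independent of $(b,b_0)$.

Let $K'$ be a compact neighborhood of $K$ on which $\nabla^2f\succ0$.
Put $P_0:=f$, $P_i:=f+Mh_i$ for $1\le i\le m$, and $P_{m+1}:=f-Mg$.
For $a'\in K'$, define
\[
u_j(x):=\frac{(x,1,P_j(x))}{f(x)},\qquad w_{j,a'}(s,t,\zeta):=\zeta-tP_j(a')-\nabla P_j(a')^T(s-ta').
\]
Then $w_{j,a'}\circ u_j=D_{P_j}(\cdot,a')/f$, and $D_{P_j}\ge D_f\ge0$.
In particular, $f+|P_j|\le2D_{P_j}(\cdot,a')+C(1+\|x\|)$ for some constant $C$.
Together with Lemma~\ref{lem:growth} for $D_{P_j}(\cdot,a')$, this gives~\eqref{growth} on $U=\R^n$.
Proposition~\ref{prop:lift} provides sets $Q_j\supseteq u_j(\R^n)$ on which $w_{j,a'}\ge0$ for all $a'\in K'$.

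Let $Q$ consist of the points $(s,t,z)$ such that $(s,t,\zeta_j)\in Q_j$ for $j=0,\ldots,m+1$, where
\[
\zeta_0=1,\qquad\zeta_1,\ldots,\zeta_m\le1,\qquad\zeta_{m+1}=1-Mz.
\]
This set has a convex quadratic lift and contains $(x,1,g(x))/f(x)$ for all $x\in K$.
Put $\theta_i:=\lambda_i/M$, $\theta_{m+1}:=r/M$, and $\theta_0:=1-\sum_{j\ge1}\theta_j>0$.
Then $\sum_j\theta_jP_j=\Phi+r(b^Tx+b_0)$, while $\Phi(a)=0$ and $\nabla\Phi(a)=0$.
Hence, on $Q$,
\[
0\le\sum_j\theta_jw_{j,a}(s,t,\zeta_j)\le1-r(z+b^Ts+b_0t).
\]
The right side vanishes at $(a,1,g(a))/f(a)$, so the maximum is $1/r$.

At any maximizer, we have $w_{0,a}(s,t,1)=0$.
The function $a'\mapsto w_{0,a'}(s,t,1)$ is nonnegative near $a$, so its gradient $-\nabla^2f(a)(s-ta)$ vanishes.
Thus $s=ta$, and then $tf(a)=1$.
\end{proof}

\subsection{An example in one variable}
Consider
\begin{equation}\label{FP1}
\min_{1\le x\le2}\frac{x^2+2}{2x},\tag{FP$_1$}
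\end{equation}
whose minimizer and optimal value both equal $\sqrt2$.
The CCT gives $s=1/2$ and the problem
\[
\min\left\{2t+\frac1{4t}\ \middle|\ \frac14\le t\le\frac12\right\}.
\]
Here $\Gamma$ is an arc of a hyperbola whose other branch lies below the tangent lines of the arc.
By Theorem~\ref{thm:cct}, no polynomial CCT reformulation exists, even if $[1,2]$ is replaced by a shorter interval.

The reciprocal substitution $s=x/(x^2+2)$, $t=1/(x^2+2)$ gives an arc of an ellipse, and the convex quadratic program
\[
\max\{2s\mid s^2+2t^2\le t,\ t\le s\le2t\}.
\]
Its maximizer is $(s,t)=(\sqrt2/4,1/4)$, with value $1/\sqrt2$ and $s/t=\sqrt2$.

\subsection{The case of rational coefficients}
For rational data, the parity argument applies to a single instance, whatever change of variables is used.

\begin{theorem}\label{thm:rat}
Let $\alpha\in\R$.
\begin{enumerate}[\upshape (i)]
\item The number $\alpha$ is the optimal value of a convex polynomial minimization problem with rational coefficients if and only if $\alpha$ is algebraic and is the smallest real root of its minimal polynomial.
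An affine objective and convex quadratic constraints then suffice.
\item The number $\alpha$ is the optimal value of a problem~\eqref{FP} with rational coefficients satisfying {\bf (A1)--(A3)} if and only if $\alpha$ is algebraic and nonnegative.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the optimal value is algebraic, by the Tarski--Seidenberg theorem.
In case (ii) it is nonnegative by \textbf{(A2)}.

Let $\alpha$ be an optimal value as in (i).
It is attained, by Lemma~\ref{lem:BK}.
Moving the objective into the constraints gives a lift~\eqref{lift} of $S=[\alpha,\infty)$ with rational coefficients.
Put $I:=I(\alpha)$.
The space $N_I$ is defined over $\Q$.
By Lemma~\ref{lem:active}(i), the system
\[
p_j(\alpha,y)=0\ \ (j\in I),\qquad y\in N_I^\perp
\]
has exactly one real solution $b$, whose coordinates are therefore algebraic.
It follows that exactly one embedding $\Q(\alpha,b)\to\mathbb C$ fixing $\alpha$ is real.
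The others come in conjugate pairs, so $[\Q(\alpha,b):\Q(\alpha)]$ is odd.
If $\alpha'$ is a real conjugate of $\alpha$, the embedding $\alpha\mapsto\alpha'$ thus extends to a real embedding of $\Q(\alpha,b)$.
The image $b'$ of $b$ satisfies $p_j(\alpha',b')=0$ for $j\in I$.
Lemma~\ref{lem:active}(ii) with $w(x)=x-\alpha$ gives $\alpha'\ge\alpha$.

It remains to construct the programs.
Rational values are obtained from constant objectives, so let the minimal polynomial $\chi$ of $\alpha$ have degree $d\ge2$.
Put $v(T):=(T,\ldots,T^{d-1})$.
Composition with $v$ identifies the affine functions on $\R^{d-1}$ with $A:=\R[T]/(\chi)$.
This algebra is a product of copies of $\R$ and $\mathbb C$, so its squares are the elements that are nonnegative at the real roots of $\chi$.
Let $\mathcal Q$ be the space of polynomials $q$ of degree at most two with $q\circ v=0$ in $A$.
It is defined over $\Q$.

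Let $w$ be a nonconstant affine function with $w(v(\alpha))=0$ and $w(v(\alpha'))>0$ for all other real roots $\alpha'$.
For small $\varepsilon>0$, there is an affine function $\omega$ such that $w\circ v-\varepsilon\|v-v(\alpha)\|^2=(\omega\circ v)^2$ in $A$.
Then
\[
q(y):=\omega(y)^2+\varepsilon\|y-v(\alpha)\|^2-w(y)
\]
is a strictly convex member of $\mathcal Q$.
It is a convex combination of strictly convex members $q_1,\ldots,q_l$ of $\mathcal Q$ with rational coefficients, which can be chosen arbitrarily close to $q$.
The compact set $C:=\{q_1\le0,\ldots,q_l\le0\}$ contains $v(\alpha)$, and $w\ge-q\ge0$ on $C$.
Since $\nabla q(v(\alpha))=-\nabla w\ne0$, we may assume that a short step from $v(\alpha)$ in the direction $\nabla w$ makes all $q_j$ negative.

If $\alpha$ is the smallest real root, take $w(y):=y_1-\alpha$.
Then $\min_Cy_1=\alpha$, which completes (i).

For (ii), let $\alpha\ge0$.
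Choose a rational $\beta<\alpha$ such that $\chi$ has no root in $[\beta,\alpha)$.
Let $g(y):=y_1-\beta$, and let $f$ be the affine function with $f\circ v=T(T-\beta)$ in $A$.
Both have rational coefficients.
The function $w:=f-\alpha g$ corresponds to the nonzero element $(T-\alpha)(T-\beta)$ of $A$, which is positive at the other real roots.
Let $C$ be the set constructed from $w$, and put $K:=C\cap\{g\ge\delta\}$ for a rational $\delta\in(0,\alpha-\beta)$.
On $K$ we have $f\ge\alpha g\ge0$, and $f=\alpha g$ at $v(\alpha)\in K$.
Thus \textbf{(A1)--(A3)} hold and $\min_Kf/g=\alpha$.
\end{proof}

In particular, no convex polynomial minimization problem with rational coefficients has the same optimal value as~\eqref{FP1}.

\section{Conclusions}\label{sect:5}

Under the Slater condition, auxiliary variables cannot return the Charnes--Cooper reformulation to the class of convex polynomial programs, unless the denominator is constant or the objective is linear-fractional.
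For convex bodies with nonsingular, positively curved boundary, parity is the only obstruction to a convex polynomial lift, and degree two always suffices.

We have not settled the converse at boundary points of zero curvature.
In Theorem~\ref{thm:cct} with bounded $K$, this leaves open the case of a linear-fractional objective with a curved, nonquadratic constraint whose Hessian is singular somewhere on $K$.
We also give no bound on the size of the quadratic lifts.

\end{document}
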